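# Two-Server Weakly-Private Information Retrieval: The Mutual-Information Capacity for Answers No Longer Than a File

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *weakly-private information retrieval* (WPIR), a user gives away some information about the index of the requested file in return for a higher download rate. For two replicated servers and mutual information leakage, the optimal tradeoff has been known only for two files, and only under additional assumptions. We determine it for every number of files and every leakage level, over all schemes in which no answer is longer than a file. Answers at least two files long may also be allowed. The schemes may be nonlinear, with any file size and any discrete query alphabets. The tradeoff has a parametric closed form in Krawtchouk polynomials and is attained by the first scheme of Lin *et al.* with a suitable random strategy. At every interior point of the curve, this scheme also has the least upload cost and access complexity among the schemes in our class that attain that point. Answer lengths strictly between one and two files are not covered.

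## I. Introduction

Private information retrieval (PIR), due to Chor *et al.* [1], lets a user read one of $\mathsf M$ files from noncolluding servers while hiding the file index from each of them. Sun and Jafar [2] found the highest download rate of a PIR scheme. Tian, Sun, and Chen [3] attained this rate with a scheme that has short files and short queries.

Lin *et al.* [4] asked how much is gained when the servers may learn something about the index. They measured leakage chiefly by mutual information (MI), and biased the randomness in [3] to obtain their *Scheme 1*. For two servers, they evaluated its rate, upload cost, and access complexity. Other metrics were studied in [5]–[7], and the single-server problem was solved in [8].

With several servers and MI leakage, progress has mostly been on achievability. The best random strategy for Scheme 1 solves a convex program [9], and Qian *et al.* [10] described its solution by a recursion. Optimality within specific families of schemes was proved in [11], [12]. The general converse of [9] restricts the query and answer alphabets. It yields the MI capacity only for two servers and two files, under the further assumption that just one server learns anything. It has therefore remained open whether a different scheme can beat Scheme 1 in the two-server setting of [4].

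This paper shows that no *admissible* scheme can. A scheme is admissible if no answer has length strictly between one and two files. In particular, this holds whenever no server returns more than one file's worth of data. For $\gamma>1$, define $f_0,\dots,f_{\mathsf M}$ by $f_{\mathsf M}=1$ and

$$
wf_{w-1}+(\mathsf M-w)f_{w+1}=\mathsf M\gamma f_w,\qquad 1\le w\le \mathsf M. \tag{1}
$$

Set

$$
Z=\sum_{w=0}^{\mathsf M-1}\binom{\mathsf M-1}{w}f_wf_{w+1},\qquad p_\gamma=\frac{f_0f_1}{Z}.
$$

We prove that the optimal rate–leakage curve of admissible two-server schemes is

$$
\mathsf R_\gamma=\frac1{2-p_\gamma},\qquad
\rho_\gamma=\frac{p_\gamma}{2}\log_2\frac{\gamma f_0}{f_1}-\log_2\gamma,\qquad \gamma>1. \tag{2}
$$

We also determine the least upload cost and access complexity of an admissible scheme at each point of this curve.

Achievability is the two-server case of [10], written in closed form. The new results are the converse and the analysis of equality. Our basic entropy inequality is that of [2], but we apply it to each pair of queries separately. From the entropies of a single answer, we then build an estimate of the server's posterior distribution. The estimate is a ratio of linear forms, in the spirit of the Collatz–Wielandt bound for a Perron eigenvalue [13].

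Section II fixes the model. Section III presents the optimal scheme, and Section IV proves the converse. Section V treats upload cost and access complexity. Section VI gives numerical values.

## II. Preliminaries

### A. Notation

We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. The Hamming weight is $w_{\mathsf H}(\cdot)$, and $\mathsf H_{\rm b}$ is the binary entropy function. For $\mathcal T\subseteq[\mathsf M]$, we write $\overline{\mathcal T}=[\mathsf M]\setminus\mathcal T$ and $\mathcal T+m=\mathcal T\cup\{m\}$. The symmetric difference of $\mathcal T$ and $\{m\}$ is $\mathcal T\triangle m$. Monotonicity of set functions refers to inclusion.

Files are vectors over a finite field $\mathbb F$. Entropies of files and answers are in $|\mathbb F|$-ary units. Leakage and upload cost are in bits.

### B. System Model

Two noncolluding servers each store $\mathsf M\ge2$ independent files $X^{(1)},\dots,X^{(\mathsf M)}$, uniform on $\mathbb F^\beta$. Let $X^{\mathcal T}=\{X^{(m)}:m\in\mathcal T\}$. The requested index $M$ is uniform on $[\mathsf M]$. The user has a random strategy $S$, and $M$, $S$, and the files are mutually independent.

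In an $(\mathsf M,2)$ information retrieval (IR) scheme, server $l$ receives a query $Q_l=\phi_l(M,S)$ from a finite or countable alphabet. It reads $\delta_l(Q_l)$ stored symbols, at positions determined by the query. From these it computes an answer $A_l=\varphi_l(Q_l,X^{[\mathsf M]})$ consisting of $L_l(Q_l)$ symbols of $\mathbb F$. We require

$$
\mathsf H\bigl(X^{(M)}\mid A_1,A_2,Q_1,Q_2,M\bigr)=0. \tag{3}
$$

A query, or a value $(m,q,q')$ of $(M,Q_1,Q_2)$, *occurs* if it has positive probability.

**Definition 1.** A query is *short* if its answer length is at most $\beta$, and *long* if that length is at least $2\beta$. A scheme is *admissible* if every query that occurs is short or long.

The two-server schemes of [2]–[4], [10] are admissible. So is every scheme with $\beta=1$.

### C. Leakage, Rate, Upload Cost, and Access Complexity

Following [4], these four quantities are

$$
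\rho=\frac12\sum_{l=1}^2\mathsf I(M;Q_l),\qquad
\mathsf R=\frac{\beta}{\sum_l\mathbb E[L_l(Q_l)]},
$$

$$
\mathsf U=\sum_{l=1}^2\mathsf H(Q_l),\qquad
\Delta=\sum_{l=1}^2\mathbb E[\delta_l(Q_l)].
$$

Let $\mathsf C(\varrho)$ be the supremum of $\mathsf R$ over admissible schemes of all file sizes with $\rho\le\varrho$.

## III. $(\mathsf M,2)$ Scheme 1 With a Krawtchouk Strategy

### A. The Sequence $f_w$

Fix $\gamma>1$. Define positive numbers $b_0,\dots,b_{\mathsf M}$ and $f_0,\dots,f_{\mathsf M}$ by

$$
b_0=1,\qquad \frac{b_{t+1}}{b_t}=\frac{\mathsf M(\gamma-1)+2t}{\mathsf M-t},\qquad
f_w=\sum_{t=0}^{\mathsf M-w}\binom{\mathsf M-w}{t}b_t. \tag{4}
$$

Lemma 1 shows that this agrees with (1). Throughout the paper,

$$
y=f_0/f_1,\qquad \lambda=\ln(\gamma y).
$$

For a real function $h$ on the subsets of $[\mathsf M]$, let

$$
\Phi(h)=\sum_{\mathcal T\subseteq[\mathsf M]}b_{|\mathcal T|}h(\mathcal T).
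$$

The *flip* of $h$ at $m$ is the function $\sigma_mh$ given, for $m\notin\mathcal T$, by

$$
\sigma_mh(\mathcal T)=h(\mathcal T),\qquad
\sigma_mh(\mathcal T+m)=h(\mathcal T)-h(\mathcal T+m).
$$

We also write $\Psi(h)=\frac1{\mathsf M}\sum_m\Phi(\sigma_mh)$.

For $\mathcal W\subseteq[\mathsf M]$, let $h_{\mathcal W}(\mathcal T)$ be $1$ if $\mathcal T\cap\mathcal W=\emptyset$ and $0$ otherwise. Then

$$
\sigma_mh_{\mathcal W}=h_{\mathcal W\triangle m},\qquad \Phi(h_{\mathcal W})=f_{|\mathcal W|}. \tag{5}
$$

**Lemma 1.** *Every set function $h$ satisfies*

$$
\Psi(h)=\gamma\Phi(h)-(\gamma f_0-f_1)\,h([\mathsf M]). \tag{6}
$$

*Moreover, (1) holds, $f_w\ge\gamma f_{w+1}$ for $w<\mathsf M$, and*

$$
y\ge2\gamma-1/\gamma>\gamma. \tag{7}
$$

*Proof.* If $|\mathcal T|=t<\mathsf M$, the coefficient of $h(\mathcal T)$ in $\sum_m\Phi(\sigma_mh)$ is

$$
(\mathsf M-t)(b_t+b_{t+1})-tb_t=\mathsf M\gamma b_t.
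$$

Thus $\Psi(h)-\gamma\Phi(h)$ is a fixed multiple of $h([\mathsf M])$. Taking $h=h_\emptyset$ identifies the multiple and proves (6). Taking $h=h_{\mathcal W}$ with $\mathcal W\neq\emptyset$ gives (1).

Since $b_t+b_{t+1}\ge\gamma b_t$, Pascal's rule gives

$$
f_w=\sum_t\binom{\mathsf M-w-1}{t}(b_t+b_{t+1})\ge\gamma f_{w+1}.
$$

Finally, (1) with $w=1$ gives $y\ge\mathsf M\gamma-(\mathsf M-1)/\gamma\ge2\gamma-1/\gamma$. ∎

Equation (1) is the three-term recurrence of the binary Krawtchouk polynomials $K_j$ of length $\mathsf M$ [14]. Hence

$$
f_w=K_{\mathsf M-w}\bigl(\mathsf M(1-\gamma)/2\bigr)\Big/\binom{\mathsf M}{w}.
$$

### B. Query Generation and Answer Construction

We recall Scheme 1 of [4] for two servers. The user draws $S\in\{0,1\}^{\mathsf M-1}$. To retrieve file $m$, the user forms the two vectors obtained by inserting $0$ or $1$ at position $m$. The even-weight vector goes to server 1 and the odd-weight vector to server 2.

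A server whose query has support $\mathcal W\ne\emptyset$ returns $\sum_{j\in\mathcal W}X^{(j)}$. If $\mathcal W=\emptyset$, it returns nothing. The two sums differ by $X^{(m)}$, so (3) holds.

We use the strategy

$$
P_\gamma(s)=f_wf_{w+1}/Z,\qquad w=w_{\mathsf H}(s). \tag{8}
$$

**Example 1.** For $\mathsf M=2$, we have $(f_0,f_1,f_2)=(2\gamma^2-1,\gamma,1)$. Thus $S$ is Bernoulli with parameter $p=1/(2\gamma^2)$, and (2) becomes

$$
\mathsf R=\frac1{1+p},\qquad \rho=\frac{1-\mathsf H_{\rm b}(p)}2.
$$

This is the curve of [4, Example 1].

**Theorem 1.** *For $\gamma>1$, Scheme 1 with $S\sim P_\gamma$ has rate $\mathsf R_\gamma$ and leakage $\rho_\gamma$ as in (2). Its upload cost and access complexity are*

$$
\mathsf U_\gamma=2\rho_\gamma+2\mathsf H(S),\qquad
\Delta_\gamma=\beta\bigl(1+2\,\mathbb E[w_{\mathsf H}(S)]\bigr).
$$

*Proof.* The download is $\beta$ if $S=0$, which has probability $p_\gamma$, and $2\beta$ otherwise. This gives the rate.

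Given $M=m$, the server of the appropriate parity receives support $\mathcal W$ with probability $f_{|\mathcal W|}f_{|\mathcal W\triangle m|}/Z$. For $\mathcal W\ne\emptyset$, Bayes' rule and (1) give

$$
\mathsf M\Pr[M=m\mid\mathcal W]=\frac{f_{|\mathcal W\triangle m|}}{\gamma f_{|\mathcal W|}}.
$$

For $\mathcal W=\emptyset$, the left side is $1$, which is $\gamma y$ times the right side. The product of the left sides at the two servers is therefore $\gamma^{-2}$ if $S\ne0$, and $\gamma^{-2}\cdot\gamma y$ if $S=0$. Its expected logarithm is $2\rho$, so $\rho=\rho_\gamma$.

The upload cost follows from $\mathsf H(Q_l\mid M)=\mathsf H(S)$. The two supports have total size $1+2w_{\mathsf H}(S)$, which gives the access complexity. ∎

As $\gamma\to1$, the law $P_\gamma$ becomes uniform. As $\gamma\to\infty$, it concentrates on $0$, because $f_{w+1}\le f_w/\gamma$. Hence $(\rho_\gamma,\mathsf R_\gamma)$ is a continuous curve with endpoints

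$$
\bigl(0,\ (2-2^{1-\mathsf M})^{-1}\bigr)\quad\text{and}\quad\bigl(\tfrac12\log_2\mathsf M,\ 1\bigr). \tag{9}
$$

## IV. Converse

**Theorem 2.** *For every $\mathsf M\ge2$ and $\gamma>1$, every admissible $(\mathsf M,2)$ IR scheme satisfies*

$$
2\rho\ \ge\ \Bigl(2-\frac1{\mathsf R}\Bigr)\log_2\frac{\gamma f_0}{f_1}-2\log_2\gamma. \tag{10}
$$

**Corollary 1 (Capacity of admissible schemes).** *For every $\gamma>1$, we have $\mathsf C(\rho_\gamma)=\mathsf R_\gamma$. Every $\varrho\in(0,\frac12\log_2\mathsf M)$ equals $\rho_\gamma$ for some $\gamma>1$.*

*Proof.* The right side of (10) is strictly increasing in $\mathsf R$, and the scheme of Theorem 1 attains equality. The second claim follows from (9) and continuity. ∎

The remaining values are $\mathsf C(0)=(2-2^{1-\mathsf M})^{-1}$, by [2], and $\mathsf C(\varrho)=1$ for $\varrho\ge\frac12\log_2\mathsf M$. Exchanging the servers' roles at random equalizes their leakages [4, Prop. 1]. Corollary 1 therefore also holds when the constraint is imposed on each server separately.

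To prove Theorem 2, we assign to each query $q$ positive weights $r_m(q)$, $m\in[\mathsf M]$, whose average is at most $1$. They play the role of $\mathsf M\Pr[M=m\mid q]$. We then show that two queries that retrieve file $m$ cheaply must have a large product of weights at $m$.

### A. A Correlation Inequality

Fix $m$. For a function $u$ on the subsets of $[\mathsf M]\setminus\{m\}$, put

$$
\langle u\rangle_0=\sum_{\mathcal T\not\ni m}b_{|\mathcal T|}u(\mathcal T),\qquad
\langle u\rangle_1=\sum_{\mathcal T\not\ni m}b_{|\mathcal T|+1}u(\mathcal T).
$$

**Lemma 2.** *If $u$ is nonincreasing, then $\langle u\rangle_0+\langle u\rangle_1\le y\langle u\rangle_0$. If $u$ is nondecreasing, the reverse inequality holds. In both cases, equality requires $u$ to be constant.*

*Proof.* Let $\bar u(t)$ be the average of $u$ over sets of size $t$. It is monotone in the same direction as $u$. It is nonconstant if $u$ is, since $u$ then differs at the empty set and the full set.

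Give $t\in[0:\mathsf M-1]$ probability $\binom{\mathsf M-1}{t}b_t/f_1$. By (4), the function $1+b_{t+1}/b_t$ is strictly increasing and has mean $f_0/f_1=y$. Its covariance with $\bar u$ is

$$
\bigl(\langle u\rangle_0+\langle u\rangle_1-y\langle u\rangle_0\bigr)/f_1.
$$

Chebyshev's sum inequality gives the sign of this covariance and the condition for equality. ∎

### B. The Profile of a Query

Let $q$ be a short query to server $l$, and let $A=\varphi_l(q,X^{[\mathsf M]})$. The *profile* of $q$ is

$$
h(\mathcal T)=1-\mathsf H\bigl(A\mid X^{\overline{\mathcal T}}\bigr)/\beta.
$$

It is nonincreasing, with $h(\emptyset)=1$. It is nonnegative because $q$ is short. In Scheme 1, the query with support $\mathcal W$ has profile $h_{\mathcal W}$. We also define

$$
\nu=h([\mathsf M])=1-\mathsf H(A)/\beta,\qquad x_m=\mathsf I(A;X^{(m)})/\beta.
$$

**Lemma 3.** *The profile of a short query satisfies:*

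(a) $\sum_mx_m\le1-\nu$;

(b) $\nu f_0\le\Phi(h)\le\nu f_0+(1-\nu)f_1$;

(c) $\Phi(\sigma_mh)\ge x_mf_0$ *and* $\Phi(\sigma_mh)\ge\Phi(h)/y>0$.

*Proof.* The files are independent, so $\sum_m\mathsf I(A;X^{(m)})\le\mathsf H(A)$. This is (a).

For $m\notin\mathcal T$, independence also gives

$$
h(\mathcal T)-h(\mathcal T+m)=1-\mathsf H\bigl(X^{(m)}\mid A,X^{\overline{\mathcal T+m}}\bigr)/\beta. \tag{11}
$$

This difference is nonincreasing in $\mathcal T$, and its least value is $x_m$. Hence the average of $h$ over sets of size $t$ is convex in $t$. It is therefore at most $\nu+(1-\nu)(1-t/\mathsf M)$, which is the corresponding average of $\nu h_\emptyset+(1-\nu)h_{\{1\}}$. Together with $h\ge\nu$ and (5), this proves (b).

By (11) and $h\ge0$, every value of $\sigma_mh$ is at least $x_m$. This gives the first bound in (c). For the second, let $u$ be the restriction of $h$ to sets that avoid $m$. Monotonicity and Lemma 2 give

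$$
1\le\Phi(h)\le\langle u\rangle_0+\langle u\rangle_1\le y\langle u\rangle_0\le y\,\Phi(\sigma_mh).\qquad∎
$$

### C. Two Queries That Retrieve a File

The next lemma is the central step. Primed symbols refer to the query $q'$.

**Lemma 4.** *Suppose that $(m,q,q')$ occurs and both queries are short. Then $\nu'\le x_m$, $\nu\le x'_m$, and*

$$
\Phi(\sigma_mh)\,\Phi(\sigma_mh')\ \ge\ \Phi(h)\,\Phi(h'). \tag{12}
$$

*Equality in (12) implies $h'=\sigma_mh$.*

*Proof.* For $m\notin\mathcal T$, define

$$
z(\mathcal T)=1-\mathsf H\bigl(A,A'\mid X^{\overline{\mathcal T}}\bigr)/\beta,
$$

$$
v(\mathcal T)=h(\mathcal T+m),\qquad d(\mathcal T)=h(\mathcal T)-z(\mathcal T).
$$

Define $v'$ and $d'$ in the same way from $h'$. The function $z$ is nonincreasing, with $z(\emptyset)=1$. The function

$$
d(\mathcal T)=\mathsf H\bigl(A'\mid A,X^{\overline{\mathcal T}}\bigr)/\beta
$$

is nondecreasing, with $d(\emptyset)=0$. The same holds for $d'$.

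By (3), the pair $(A,A')$ determines $X^{(m)}$. Therefore

$$
\begin{aligned}
\beta+\mathsf H\bigl(A,A'\mid X^{\overline{\mathcal T}}\bigr)
&=\mathsf H\bigl(A,A'\mid X^{\overline{\mathcal T+m}}\bigr)\\
&\le\mathsf H\bigl(A\mid X^{\overline{\mathcal T+m}}\bigr)+\mathsf H\bigl(A'\mid X^{\overline{\mathcal T+m}}\bigr).
\end{aligned}
$$

In our notation, this says

$$
v+v'\le z. \tag{13}
$$

At $\mathcal T=[\mathsf M]\setminus\{m\}$, we obtain $\nu+\nu'\le z(\mathcal T)\le h(\mathcal T)=\nu+x_m$. Thus $\nu'\le x_m$, and by symmetry $\nu\le x'_m$.

Put $P=\langle z\rangle_0+\langle v\rangle_1$ and $P'=\langle z\rangle_0+\langle v'\rangle_1$. Since $v,v'\ge0$, (13) shows that $z\ge0$, so $P,P'\ge1$. By Lemma 2,

$$
P'\le\langle z\rangle_0+\langle z\rangle_1\le y\langle z\rangle_0\le yP.
$$

Now $\Phi(h)=P+\langle d\rangle_0$. Applying (13), and Lemma 2 to $d$, we get

$$
\begin{aligned}
\Phi(\sigma_mh)&=\langle z\rangle_0+\langle z-v\rangle_1+\langle d\rangle_0+\langle d\rangle_1\\
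&\ge P'+y\langle d\rangle_0\\
&\ge\frac{P'}{P}\,\Phi(h).
\end{aligned}
$$

By symmetry, $\Phi(\sigma_mh')\ge(P/P')\Phi(h')$. Multiplying the two bounds proves (12).

Equality forces $v+v'=z$. By Lemma 2, it also forces $d$ and $d'$ to be constant, and hence zero. These conditions say that $h'=\sigma_mh$. ∎

### D. The Weights of a Query

Call a short query *exceptional* if $\gamma>5/2$ and $1/2<\nu<1$. Call all other short queries *regular*. Let

$$
\omega(s)=e^{\lambda s}(1-s+s/\gamma),
$$

and define

$$
r_m(q)=
\begin{cases}
\Phi(\sigma_mh)/\Psi(h)&\text{if $q$ is regular},\\[2pt]
e^{-\lambda(1-\nu)}\,\omega(x_m)/\nu&\text{if $q$ is exceptional},\\[2pt]
1&\text{if $q$ is long}.
\end{cases}
$$

For regular and long queries, the average of $r_m(q)$ over $m$ is exactly $1$.

**Lemma 5.** *A regular query satisfies $\gamma\Phi(h)\ge e^{\lambda\nu}\Psi(h)$. The inequality is strict if $0<\nu<1$.*

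*Proof.* Put $s=\Phi(h)-\nu f_0$, so that $0\le s\le(1-\nu)f_1$ by Lemma 3(b). By (6),

$$
\frac{\gamma\Phi(h)}{\Psi(h)}=\frac{\nu\gamma f_0+\gamma s}{\nu f_1+\gamma s}\ \ge\ \frac{1-\nu+\nu y}{1-\nu+\nu/\gamma},
$$

since the middle expression is nonincreasing in $s$. This proves the claim for $\nu\in\{0,1\}$.

For $0<\nu<1$, let $\kappa(t)=\ln(1-\nu+\nu e^t)-\nu t$. It suffices to show that

$$
\kappa(\ln y)>\kappa(-\ln\gamma).
$$

We have $\kappa(0)=\kappa'(0)=0$ and

$$
\kappa''(t)=\frac{\nu(1-\nu)e^t}{(1-\nu+\nu e^t)^2},\qquad
\kappa''(-t)=\frac{\nu(1-\nu)e^t}{(\nu+(1-\nu)e^t)^2}.
$$

*Case 1: $\nu\le1/2$.* Here $\kappa''(t)\ge\kappa''(-t)$ for $t\ge0$. By (7), it follows that $\kappa(\ln y)>\kappa(\ln\gamma)\ge\kappa(-\ln\gamma)$.

*Case 2: $\gamma\le5/2$.* For $t\ge0$, we have

$$
\kappa''(t)\ge\nu(1-\nu)e^{-t},\qquad \kappa''(-t)\le\nu(1-\nu)e^t.
$$

Integrate both bounds twice. Since $\ln y+1/y$ increases for $y\ge1$, (7) gives

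$$
\frac{\kappa(\ln y)-\kappa(-\ln\gamma)}{\nu(1-\nu)}
\ge\ln(\gamma y)+\frac1y-\gamma\ge g(\gamma),
$$

where

$$
g(\gamma)=\ln(2\gamma^2-1)+\frac{\gamma}{2\gamma^2-1}-\gamma.
$$

Its derivative is

$$
g'(\gamma)=\frac{2(\gamma-1)(1+3\gamma+2\gamma^2-2\gamma^3)}{(2\gamma^2-1)^2}.
$$

The cubic is positive at $1$ and has one positive root, by Descartes' rule of signs. Thus $g$ first increases and then decreases on $[1,\infty)$. We have $g(1)=0$ and

$$
g(5/2)=\ln\tfrac{23}2+\tfrac5{23}-\tfrac52>0.15.
$$

Hence $g>0$ on $(1,5/2]$. ∎

**Lemma 6.** *The function $\omega$ is increasing and convex on $[0,1/2]$. An exceptional query satisfies $\frac1{\mathsf M}\sum_mr_m(q)<1$.*

*Proof.* Let $\alpha=1-1/\gamma$. Then

$$
\omega'(s)=e^{\lambda s}\bigl(\lambda(1-\alpha s)-\alpha\bigr),\qquad
\omega''(s)=\lambda e^{\lambda s}\bigl(\lambda(1-\alpha s)-2\alpha\bigr).
$$

For $s\le1/2$, we have $1-\alpha s\ge(\gamma+1)/(2\gamma)$. Also, $\lambda\ge2\ln\gamma\ge4(\gamma-1)/(\gamma+1)$. Hence $\lambda(1-\alpha s)\ge2\alpha$, which proves the first claim.

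For an exceptional query, put $\eta=1-\nu\in(0,1/2)$. Convexity, $\omega(0)=1$, and Lemma 3(a) give

$$
\frac1{\mathsf M}\sum_m\omega(x_m)\le1+\frac{\omega(\eta)-1}{\mathsf M}\le\frac{1+\omega(\eta)}2.
$$

Therefore

$$
\frac1{\mathsf M}\sum_mr_m(q)\le\frac{e^{-\lambda\eta}+\nu+\eta/\gamma}{2\nu}. \tag{14}
$$

Since $\gamma>5/2$, (7) gives $e^{-\lambda/2}\le(2\gamma^2-1)^{-1/2}<0.3$. By convexity of the exponential,

$$
e^{-\lambda\eta}\le1-2\eta(1-e^{-\lambda/2})<1-1.4\eta<\nu-\eta/\gamma.
$$

The right side of (14) is thus less than $1$. ∎

### E. Proof of Theorem 2

Let $(m,q,q')$ occur, with answer lengths $L$ and $L'$. We claim that

$$
r_m(q)\,r_m(q')\ \ge\ \gamma^{-2}\exp\Bigl[\lambda\Bigl(2-\frac{L+L'}{\beta}\Bigr)\Bigr]. \tag{15}
$$

A short query has $\nu\ge1-L/\beta$. For two short queries, it therefore suffices to bound the product below by $\gamma^{-2}e^{\lambda(\nu+\nu')}$. Up to exchanging $q$ and $q'$, there are three cases.

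*1) Both queries are regular.* Lemmas 4 and 5 give

$$
r_m(q)r_m(q')\ge\frac{\Phi(h)\Phi(h')}{\Psi(h)\Psi(h')}\ge\gamma^{-2}e^{\lambda(\nu+\nu')}.
$$

*2) The query $q$ is exceptional and $q'$ is short.* Lemmas 3(a) and 4 give $\nu'\le x_m<1/2$, so $q'$ is regular. By Lemmas 3(c) and 4,

$$
\Phi(\sigma_mh')\ge x'_mf_0\ge\nu f_0.
$$

By (6) and Lemma 3(b),

$$
\Psi(h')\le f_1\bigl(\nu'+\gamma(1-\nu')\bigr)=\gamma f_1e^{-\lambda\nu'}\omega(\nu').
$$

Since $\omega(x_m)\ge\omega(\nu')$ and $y/\gamma=\gamma^{-2}e^\lambda$, we conclude that

$$
r_m(q)r_m(q')\ge\frac y\gamma\,e^{\lambda(\nu+\nu'-1)}\,\frac{\omega(x_m)}{\omega(\nu')}\ge\gamma^{-2}e^{\lambda(\nu+\nu')}.
$$

*3) The query $q$ is long.* If $q'$ is short, then $r_m(q')\ge e^{-\lambda(1-\nu')}$. This follows from Lemmas 3(c) and 5 if $q'$ is regular, and from $\omega(x'_m)\ge1$ if it is exceptional. Thus $r_m(q')\ge e^{-\lambda L'/\beta}$, and this bound also holds if $q'$ is long. Since $L\ge2\beta$ and $\gamma>1$, (15) holds with strict inequality.

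This proves the claim. Next, the weights are positive, and $\sum_mr_m(q)/\mathsf M\le1$ for every query. Nonnegativity of relative entropy gives

$$
\mathsf I(M;Q_l)=\mathbb E\bigl[\log_2\bigl(\mathsf M\,P_{M|Q_l}(M\mid Q_l)\bigr)\bigr]\ \ge\ \mathbb E\bigl[\log_2r_M(Q_l)\bigr]. \tag{16}
$$

Equality holds only if $P_{M|Q_l}(m\mid q)=r_m(q)/\mathsf M$ for every $m$ and every $q$ that occurs.

Add (16) over the two servers and apply (15). Since $\mathbb E[L_1+L_2]/\beta=1/\mathsf R$, the result is (10). ∎

## V. Upload Cost and Access Complexity at Capacity

Equality in the converse forces a scheme to have the same entropy structure as Scheme 1. This determines the other two entries of the 4-tuple studied in [4].

**Theorem 3.** *Let $\gamma>1$. Suppose that an admissible $(\mathsf M,2)$ IR scheme has $\rho\le\rho_\gamma$ and $\mathsf R\ge\mathsf R_\gamma$. Then:*

1. *Every query $q$ that occurs is short and has profile $h_{\mathcal W(q)}$ for some $\mathcal W(q)\subseteq[\mathsf M]$.*
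2. *Given $M=m$, the sets $\mathcal W(Q_1)$ and $\mathcal W(Q_2)$ differ exactly in $m$. The indicator vector of their intersection, on $[\mathsf M]\setminus\{m\}$, has law $P_\gamma$.*
3. *The scheme has $\mathsf U\ge\mathsf U_\gamma$ and $\Delta\ge\Delta_\gamma$.*

By Theorem 1, both bounds in part 3 are attained simultaneously, for every file size $\beta$.

*Proof.* The hypotheses force equality in (10), with $\rho=\rho_\gamma$. Hence (16) is tight at both servers, and (15) is tight for every triple that occurs.

Case 3 above excludes long queries, and Lemma 6 excludes exceptional ones. Every query that occurs is therefore regular. Lemma 5 then gives $\nu\in\{0,1\}$, and Lemma 4 gives $h'=\sigma_mh$ for every triple that occurs.

The weights are positive, so equality in (16) shows that each query that occurs does so with every index $m$. Consequently, the set of profiles that occur, at either server, is closed under all flips.

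By Möbius inversion, any such profile has a unique expansion

$$
h=\sum_{\mathcal W}\mu(\mathcal W)h_{\mathcal W}
$$

with real coefficients. Evaluating at $\emptyset$ and at $[\mathsf M]$ gives $\sum_{\mathcal W}\mu(\mathcal W)=1$ and $\mu(\emptyset)=\nu$. By (5), flipping all elements of $\mathcal W$ moves $\mu(\mathcal W)$ to the coefficient of $h_\emptyset$. The resulting profile also occurs, so $\mu(\mathcal W)\in\{0,1\}$. Exactly one coefficient is therefore nonzero. This proves part 1 and the first statement of part 2.

Let $\pi(\mathcal W)=\sum_l\Pr[\mathcal W(Q_l)=\mathcal W]$. Equality in (16) gives

$$
\Pr\bigl[M=m,\ \{\mathcal W(Q_1),\mathcal W(Q_2)\}=\{\mathcal W,\mathcal W\triangle m\}\bigr]
=\frac{\pi(\mathcal W)\,f_{|\mathcal W\triangle m|}}{\mathsf M\,\Psi(h_{\mathcal W})}. \tag{17}
$$

The left side is unchanged when $\mathcal W$ is replaced by $\mathcal W\triangle m$. Thus

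$$
\frac{\pi(\mathcal W)}{f_{|\mathcal W|}\Psi(h_{\mathcal W})}
$$

is invariant under every flip, and so does not depend on $\mathcal W$. It follows that (17) is proportional to $f_{|\mathcal W|}f_{|\mathcal W\triangle m|}$. By (8), this completes part 2.

The pair $(M,Q_l)$ determines the intersection in part 2. Hence $\mathsf H(Q_l\mid M)$ is at least the entropy of $P_\gamma$. Adding $\mathsf I(M;Q_l)$ and summing over $l$ gives $\mathsf U\ge\mathsf U_\gamma$.

Finally, if $j\in\mathcal W(q)$, then $h(\{j\})=0$. The answer thus has entropy $\beta$ given all files other than $X^{(j)}$. The server must therefore read all $\beta$ symbols of $X^{(j)}$, so $\delta_l(q)\ge\beta|\mathcal W(q)|$. Part 2 now gives $\Delta\ge\Delta_\gamma$. ∎

**Corollary 2.** *Let $\mathsf M\ge3$ and $0<p<1/2$. Scheme 1 with independent Bernoulli$(p)$ entries, as in [4], leaks strictly more than the scheme of Theorem 1 with the same rate.*

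*Proof.* Its rate lies strictly between the endpoint rates in (9), so it equals some $\mathsf R_\gamma$. By Theorem 3, leakage at most $\rho_\gamma$ would force the Bernoulli law to equal $P_\gamma$. The ratios $f_w/f_{w+2}$ would then be independent of $w$.

However, apply Lemma 2 to the restriction of $h_{\mathcal W}$, where $|\mathcal W|=2$ and $m\notin\mathcal W$. This gives $f_2<yf_3$, that is, $f_1/f_3<f_0/f_2$. ∎

## VI. Numerical Results

For $\mathsf M=3$, the recurrence (1) gives

$$
(f_0,f_1,f_2,f_3)=\Bigl(\frac{9\gamma^3-7\gamma}2,\ \frac{3\gamma^2-1}2,\ \gamma,\ 1\Bigr).
$$

Table I lists points on the capacity curve. The last column is the leakage of the Bernoulli strategy of [4] at the same rate.

**Table I.** The scheme of Theorem 1 for three files.

| $\gamma$ | $\mathsf R_\gamma$ | $\mathsf U_\gamma$ | $\Delta_\gamma/\beta$ | $\rho_\gamma$ | Bernoulli leakage |
|---|---|---|---|---|---|
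| $\to1$ | 0.571 | 4.00 | 3.00 | 0 | 0 |
| $1.1$ | 0.630 | 3.88 | 2.50 | 0.036 | 0.040 |
| $4/3$ | 0.739 | 3.33 | 1.84 | 0.194 | 0.201 |
| $2$ | 0.884 | 2.42 | 1.28 | 0.477 | 0.479 |
| $\to\infty$ | 1 | 1.58 | 1.00 | 0.792 | 0.792 |

## VII. Conclusion

We determined the MI capacity of admissible two-server WPIR schemes for every number of files and every leakage level. Within this class, neither nonlinear coding nor splitting files into many symbols improves on Scheme 1. At interior points of the capacity curve, Scheme 1 also minimizes the upload cost and the access complexity.

We have not proved that admissibility can be dropped. The argument for short queries needs nonnegative profiles, and the argument for long queries needs length at least $2\beta$. For an arbitrary scheme, padding the intermediate answers to length $2\beta$ shows only that (10) holds with $1/\mathsf R$ replaced by

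$$
\frac1{\mathsf R}+\sum_{l=1}^2\Pr[\beta<L_l(Q_l)<2\beta].
$$

Whether such answers can ever help is left open, as is the case of three or more servers.
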